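# Parallel Causal Bandits with Changing Seasons: A Threshold at Four Plots per Season

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel causal bandit, $N$ independent binary variables cause a reward, and the learner may set one of them. If their probabilities $q$ are constant, not knowing $q$ costs little. We determine how far this extends when $q$ changes. There are $T$ seasons of $L$ plots each. Every season has its own hidden reward function and hidden $q\in[1/m,1-1/m]^N$, where $m\ge4$ is known. Regret is averaged over the plots of a season.

For $L\le3$ the minimax regret has order $\min\{T,\sqrt{NT}\}$, as if there were no causal structure. For every fixed $L\ge4$ it has order
$$\min\Big\{T,\ \sqrt{NT},\ m\,T^{3/4}\log^{1/4}\Big(e+\frac{N}{m^2\sqrt T}\Big)\Big\},$$
up to constants depending only on $L$. For i.i.d. seasons the minimax simple regret is smaller by a factor of $T$. The lower bounds hold for i.i.d. seasons and, if $N\ge C_L\log(2T)$, for a reward function that never changes. Finally, for i.i.d. seasons and $LT^2\le N\le T^{O(1)}$, order $m\log T$ plots are necessary and sufficient to recover the exponents of the explore-exploit guarantees for constant $q$.

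## Introduction

Someone who experiments repeatedly on a system rarely finds it in the same condition twice. Adversarial bandit algorithms cope with this because they judge an action only by taking it. The price is a regret that grows as the square root of the number of actions.

Causal knowledge offers a way to avoid this price. Suppose $N$ independent variables cause a reward. Then one passive observation carries information about half of the $2N$ single-variable interventions. The manuscript [1] uses this to obtain cumulative regret $O(T^{2/3}m^{1/3}\log^{1/3}(NT))$ and simple regret $\tilde O(\sqrt{m/T})$, where $m$ measures how unbalanced the variables are. It also argues that the vector $q$ of their probabilities need not be known, since it can be estimated along the way. The simple regret bound appears in published form in [2].

We ask how far this last conclusion can be taken. Its running example is a farmer who plants over many growing seasons, and the chance of rain is not the same in every season. Once $q$ varies, the season is a hidden common cause of all the variables. The farmer's defence is to plant several plots in the same season. We show that three plots are worth no more than one, up to constants, while four reduce the dependence on $N$ to a logarithmic one. The optimal regret with four plots is of order $T^{3/4}$, up to the factors displayed above. No fixed number of plots improves this exponent when $N$ is large.

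Earlier work covers neighbouring cases. If each season's $q$ is revealed in advance, the problem is a bandit with mediator feedback. Exp4 then has regret $O(\sqrt{mT\log(2N)})$ with one plot, even for adversarial rewards [3, 4]. The recent best-of-both-worlds guarantees of [5] also assume a known mechanism. Liu, Attias and Roy [6] show that general unknown post-action distributions remove the causal advantage, but that does not settle the parallel graph, where the advantage survives for constant unknown $q$. Song, Rini and Xu [7] add a common context variable with a finite alphabet, whereas our seasons need never repeat. In statistics, it is known that groups of bounded size only partially identify an average effect [8], and [9] studies estimation with many small strata. These works concern passive data on one treatment.

We borrow several tools. Canonne, Diakonikolas, Kane and Stewart [10] test conditional independence with a four-sample estimate of a squared covariance. They also use a fourth finite difference to show that three samples per stratum cannot detect dependence. Lemmas 4 and 9 adapt these two ideas. Moment matching against $1/q$ is familiar from [11]. Tsallis regularization comes from [12, 13], and inverse-probability bonuses from [14, 15]. To our knowledge, the minimax rates below are new. So is the combination that attains them: observation screens the variables, intervention measures the survivors, and a bonus sets the observation rate.

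## Problem Formulation

A farmer has $L$ plots. Conditions vary from plot to plot, but all plots in a season follow the same probabilities. On each plot she may control one variable or leave it alone.

The action set is $\mathcal A=\{\emptyset\}\cup(\{1,\dots,N\}\times\{0,1\})$. Action $\emptyset$ only observes, and action $(i,j)$ *sets* $X_i$ to $j$. The learner knows $N,T,L$ and a number $m\ge4$. In each season $t=1,\dots,T$:

1. The environment chooses $q_t\in[1/m,1-1/m]^N$ and $r_t:\{0,1\}^N\to[0,1]$, possibly using the history of earlier seasons. Neither is revealed.
2. For each plot $s=1,\dots,L$ in turn, the learner chooses an action using everything seen so far.
3. The vector $X_{t,s}$ is drawn with independent $\mathrm{Bernoulli}(q_{t,i})$ coordinates. The coordinate set by the action, if any, is overwritten.
4. The learner observes $X_{t,s}$ and a reward $Y_{t,s}\sim\mathrm{Bernoulli}(r_t(X_{t,s}))$ before moving to the next plot.

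In every season, the imbalance parameter of [1] is at most $\lceil m\rceil$.

Let $\mu_t(a)$ be the mean reward of action $a$ under $(q_t,r_t)$, and let $\bar Y_t=\frac1L\sum_sY_{t,s}$. The regret is
$$R_T=\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\big(\mu_t(a)-\bar Y_t\big).$$

An environment is *i.i.d.* if the pairs $(q_t,r_t)$ are i.i.d. We then write $\mu(a)=\mathbb E\mu_t(a)$. If the learner recommends $\hat a$ after season $T$, its simple regret is
$$S_T=\max_a\mu(a)-\mathbb E\mu(\hat a).$$
An environment has a *fixed reward function* if all $r_t$ equal one deterministic function $r$. With i.i.d. seasons and a fixed reward function, the only departure from the parallel bandit is that $q$ is redrawn every $L$ rounds.

## Results

Logarithms are natural. Put
$$\ell=\log\Big(e+\frac N{m^2\sqrt T}\Big),\qquad
\rho=\begin{cases}\min\{1,\sqrt{N/T}\}&L\le3,\\[2pt]
\min\{1,\sqrt{N/T},\ m(\ell/T)^{1/4}\}&L\ge4.\end{cases}$$

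**Theorem 1.** *There are an absolute constant $C$ and constants $c_L,C_L>0$ depending only on $L$ such that the following hold for all $N,T\ge1$ and $m\ge4$.*

*(a) Some learner has $R_T\le CT\rho$ in every environment and $S_T\le C\rho$ in every i.i.d. environment.*

*(b) Every learner has $R_T\ge c_LT\rho$ in some i.i.d. environment, and $S_T\ge c_L\rho$ in some i.i.d. environment.*

*(c) If $N\ge C_L\log(2T)$, the environments in (b) can be taken to have a fixed reward function.*

Our constant $c_L$ decays with $L$. The next result shows how long a season must be before the exponent really changes.

**Theorem 2.** *(a) For all $N,T,L$ and $m\ge4$, there are learners that in every i.i.d. environment achieve, respectively,*
$$S_T\le e^{-L/m}+\sqrt{2\log(4N+2)/T},\qquad R_T\le Te^{-L/m}+4T^{2/3}\log^{1/3}(4N+2).$$

*(b) For each $\gamma\in(0,1/4)$ there are $c_\gamma,T_\gamma>0$ with the following property. Suppose $T\ge T_\gamma$, $m\ge4$, $L\le c_\gamma m\log T$ and $N\ge LT^2$. Then every learner has $R_T\ge T^{3/4-\gamma}$ in some i.i.d. environment with a fixed reward function, and $S_T\ge T^{-1/4-\gamma}$ in some such environment.*

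Thus $L\ge\frac12m\log T$ restores the exponents $2/3$ and $-1/2$ of [1], with time counted in seasons. Taking $\gamma=1/20$ shows that a small multiple of $m\log T$ does not.

Our algorithms choose all of a season's actions at its start. The lower bounds allow the learner to adapt from plot to plot.

## 1 Bounding the Bandit Regret with Four Plots

Four plots do not identify the effect of a variable, but they do bound its size. Since the variables are independent, only a few effects can be large. We therefore use observation to flag variables, and intervene only on flagged ones.

Screening for $h$ seasons and then exploiting would give a bound of about $h+Th^{-1/4}$, which at best is $T^{4/5}$. Instead we keep one expert for each action. An expert advises observing until its variable is flagged. It receives a bonus that is large when the learner rarely observes.

In a season where all plots are observed, define
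$$W_{t,i}=Y_{t,1}\,(X_{t,1,i}-X_{t,2,i})\;Y_{t,3}\,(X_{t,3,i}-X_{t,4,i})\in[-1,1].$$
Set
$$\epsilon=m(\ell/T)^{1/4},\quad \theta=4\sqrt{\ell T},\quad \kappa=\frac1{2\ell},\quad H=m^2\sqrt{T/\ell},\quad \eta^2=\frac{\ell\,(2N+1)^\kappa}{4T(3H)^{1-\kappa}}.$$

> **Algorithm 1: Screening with an observation bonus**
>
> Start with scores $Z_i=0$ and no variable flagged. For $t=1,\dots,T$:
>
> 1. Let $w_t$ minimize $\eta\langle w,\sum_{u<t}g_u\rangle-\frac1\kappa\sum_aw(a)^{1-\kappa}$ over distributions $w$ on $\mathcal A$.
> 2. Let $f_t(a)=a$ if $a$ sets a flagged variable, and $f_t(a)=\emptyset$ otherwise.
> 3. Put $\pi_t(b)=\sum_{a:f_t(a)=b}w_t(a)$ and $p_t(b)=(1-\epsilon)\pi_t(b)+\epsilon\mathbb 1\{b=\emptyset\}$. The bonus is $B_t=\epsilon/p_t(\emptyset)\le1$.
> 4. Draw $A_t\sim p_t$ and apply it to every plot.
> 5. Put $g_t(a)=\mathbb 1\{f_t(a)=A_t\}\big(2-\bar Y_t-B_t\mathbb 1\{A_t=\emptyset\}\big)/p_t(A_t)$.
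> 6. If $A_t=\emptyset$, add $W_{t,i}$ to each $Z_i$. Permanently flag every $i$ with $Z_i\ge\theta$.

**Theorem 3.** *If $L\ge4$ and $\epsilon\le1/2$, then Algorithm 1 has $R_T\le27\,mT^{3/4}\ell^{1/4}$ in every environment.*

Write $\mathbb E_t$ for expectation given the earlier seasons and $(q_t,r_t)$. Let $v_{t,i}=\mathbb E_t[W_{t,i}\mid A_t=\emptyset]$.

**Lemma 4.** *For all $t,i,j$ we have $v_{t,i}\ge0$ and*
$$|\mu_t(i,j)-\mu_t(\emptyset)|\le m\sqrt{v_{t,i}},\qquad\sum_iv_{t,i}\le1.\tag{1}$$

*Proof.* Fix the season and let $c_i=\mathbb E[Y(X_i-q_i)]$ under observation. The factors $Y_1(X_{1,i}-X_{2,i})$ and $Y_3(X_{3,i}-X_{4,i})$ are independent, each with mean $c_i$. Hence $v_i=c_i^2$.

Conditioning on $X_i$ and setting $X_i$ have the same effect, so
$$\mu(i,1)-\mu(\emptyset)=\frac{c_i}{q_i},\qquad \mu(i,0)-\mu(\emptyset)=-\frac{c_i}{1-q_i}.$$
This gives the first inequality. The variables $X_i-q_i$ are orthogonal with norms at most one, so Bessel's inequality gives $\sum_ic_i^2\le\mathbb EY^2\le1$. □

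Let $Z_{t,i}$ be the score after season $t$, and put $V_{t,i}=\sum_{u\le t}p_u(\emptyset)v_{u,i}$. Then $Z_{t,i}-V_{t,i}$ is a martingale. Conditionally, each increment lies in an interval of length two.

**Lemma 5.** *The expected number of variables ever flagged is at most $H$.*

*Proof.* By (1), at most $2T/\theta\le H/2$ variables have $V_{T,i}\ge\theta/2$. Any other flagged variable satisfies $\max_t(Z_{t,i}-V_{t,i})\ge\theta/2$. By the maximal Azuma–Hoeffding inequality, this has probability at most $e^{-\theta^2/(8T)}=e^{-2\ell}$ for each $i$. Finally, $N\le m^2\sqrt T e^\ell$ gives $Ne^{-2\ell}\le H\sqrt\ell\,e^{-\ell}\le H/2$. □

The next bound is standard.

**Lemma 6.** *For any $\kappa\in(0,1/2]$, $\eta>0$, nonnegative vectors $g_t$ and $a\in\mathcal A$, the distributions in step 1 satisfy*
$$\sum_t\big(\langle w_t,g_t\rangle-g_t(a)\big)\le\frac{(2N+1)^\kappa}{\kappa\eta}+\eta\sum_t\sum_{a'}w_t(a')^{1+\kappa}g_t(a')^2 .$$

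*Proof.* Let $\psi(w)=-\frac1\kappa\sum_aw(a)^{1-\kappa}$, with Bregman divergence $D_\psi$. The usual follow-the-regularized-leader inequality [16, Chapter 28] bounds the left side by
$$\frac{\max\psi-\min\psi}{\eta}+\sum_t\sup_{w\ge0}\Big(\langle w_t-w,g_t\rangle-\frac{D_\psi(w,w_t)}\eta\Big).$$
The range of $\psi$ on the simplex is at most $(2N+1)^\kappa/\kappa$.

The supremum separates over coordinates. Since $g_t\ge0$, we may restrict to $w(a')\le w_t(a')$, where the second derivative of $\psi$ is at least $\frac12w_t(a')^{-1-\kappa}$. Maximizing the resulting quadratic gives $\eta w_t(a')^{1+\kappa}g_t(a')^2$. □

*Proof of Theorem 3.* Let $K_t$ be the number of distinct actions advised in season $t$. Since $\epsilon\le1/2$, we have $H\ge1$, so Lemma 5 gives $\mathbb EK_t\le3H$. Using $p_t\ge\pi_t/2$,
$$\mathbb E_t\sum_aw_t(a)^{1+\kappa}g_t(a)^2\le4\sum_{b:\pi_t(b)>0}\frac{\pi_t(b)^{1+\kappa}}{p_t(b)}\le8\sum_b\pi_t(b)^\kappa\le8K_t^{1-\kappa}.$$
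By Jensen's inequality and the choice of $\eta$, the expected right side of Lemma 6 is at most
$$8\sqrt{3H\ell T\Big(\frac{2N+1}{3H}\Big)^\kappa}\le8\sqrt{3e}\;\epsilon T\le23\,\epsilon T.$$
Here we used $H\ell T=(\epsilon T)^2$ and $(2N+1)/(3H)\le N/H\le e^{2\ell}$.

Next,
$$\mathbb E_tg_t(a)=2-\mu_t(f_t(a))-B_t\mathbb 1\{f_t(a)=\emptyset\}.$$
The learner's own bonus is $B_t\pi_t(\emptyset)\le\epsilon$, and $\mathbb E_t\bar Y_t\ge\langle\pi_t,\mu_t\rangle-\epsilon$. Therefore, for every $a$,
$$\mathbb E\sum_t\Big(\mu_t(f_t(a))+B_t\mathbb 1\{f_t(a)=\emptyset\}-\bar Y_t\Big)\le25\,\epsilon T.\tag{2}$$
This settles the comparison with $a=\emptyset$.

Now take $a=(i,j)$. Let $\tau$ be the season in which $i$ is flagged, or $T$ if there is none. For $t>\tau$ we have $f_t(a)=a$. For $t\le\tau$ we have $f_t(a)=\emptyset$, and (1) gives
$$\mu_t(a)-\mu_t(\emptyset)\le m\sqrt{v_{t,i}}\le B_t+\frac{m^2v_{t,i}}{4B_t}=B_t+\frac{m^2}{4\epsilon}\,p_t(\emptyset)v_{t,i}.$$
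The term $B_t$ is already included in (2). By optional stopping,
$$\mathbb EV_{\tau,i}=\mathbb EZ_{\tau,i}\le\theta+1\le5\sqrt{\ell T}.$$
The remaining terms therefore have expected sum at most $5m^2\sqrt{\ell T}/(4\epsilon)=\frac54\epsilon T$. Adding this to (2) completes the proof. □

*Proof of Theorem 1(a).* The bound $R_T\le T$ is trivial. Applying one action to all plots gives an ordinary adversarial bandit with $2N+1$ arms. Lemma 6 with $\kappa=1/2$ and importance-weighted losses then gives $R_T=O(\sqrt{NT})$, as in [12]. For $L\ge4$, Theorem 3 gives the third bound when $\epsilon\le1/2$. Otherwise that bound follows from the trivial one.

For simple regret, recommend the action of a uniformly random season. In an i.i.d. environment $A_t$ is independent of $(q_t,r_t)$, so $S_T=R_T/T$. □

### 1.1 Generalizing to dependent variables

The proof of Theorem 3 uses the causal structure only through (1). It therefore extends to other graphs.

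**Corollary 7.** *Suppose that in every season the variables form a causal Bayesian network on a known acyclic graph of in-degree at most $d$, with conditional probabilities that may depend on the season. The reward is generated from $X$ as before. Suppose $P_t(\mathrm{Pa}_i=z,X_i=j)\ge1/m$ under observation for all $t,i,z,j$. If $L\ge4$, some learner has*
$$R_T\le27\cdot2^{d/2}m\,T^{3/4}\ell^{1/4}.$$

*Proof.* Multiply $W_{t,i}$ by the indicator that $\mathrm{Pa}_i$ takes the same value on all four plots. Fix a season and write
$$P_z=P(\mathrm{Pa}_i=z),\quad q_{i,z}=P(X_i=1\mid\mathrm{Pa}_i=z),\quad D_{i,z}=\mathbb 1\{\mathrm{Pa}_i=z\}(X_i-q_{i,z}).$$
With $c_{i,z}=\mathbb E[YD_{i,z}]$, the new statistic has mean $v_i=\sum_z(P_zc_{i,z})^2$.

Each $D_{i,z}$ has mean zero given the variables earlier in a topological order. For fixed $i$, they have disjoint supports. They are thus orthogonal, and Bessel's inequality gives $\sum_iv_i\le1$. The truncated factorization gives
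$$|\mu(i,1)-\mu(\emptyset)|=\Big|\sum_z\frac{c_{i,z}}{q_{i,z}}\Big|\le m\sum_zP_z|c_{i,z}|\le2^{d/2}m\sqrt{v_i},$$
and similarly for $(i,0)$. So (1) holds with $2^{d/2}m$ in place of $m$, a replacement that can only decrease $\ell$. Apply the proof of Theorem 3, or the trivial bound if the new $\epsilon$ exceeds $1/2$. □

## 2 Bounding the Regret from Below

We hide one useful variable among $N$. The *record* of a season is its list of actions, observed variables and rewards. The ratio of a record's probabilities in two i.i.d. environments does not depend on the learner.

Call i.i.d. environments $\mathcal E_0,\dots,\mathcal E_N$ a *$(\Delta,\alpha,\beta)$-family* if:

- In $\mathcal E_0$, each $r_t$ is a constant function whose possibly random value has mean $1/2$.
- In $\mathcal E_i$, we have $\mu(i,1)\ge\frac12+\Delta$, and $\mu(a)=\frac12$ whenever $a$ does not set $X_i$.
- The likelihood ratio $\Lambda_i$ of $\mathcal E_i$ to $\mathcal E_0$ satisfies $|\Lambda_i-1|\le\beta$ on every record, and $|\Lambda_i-1|\le\alpha$ on records that never set $X_i$.

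Subscripts on $P$ and $\mathbb E$ now indicate the environment.

**Lemma 8.** *Take such a family with $\beta\le1/3$ and an integer $k\ge1$. Define $p\geq 0$ by*
$$p^2=e^{T\alpha^2+8k\beta^2}\,\frac{LT/k+1}N .$$
*For every learner there is an $i$ such that, in $\mathcal E_i$,*
$$S_T\ge\Delta(1-p),\qquad R_T\ge T(\Delta-\alpha)-2\beta(k+pT).$$

*Proof.* Include the learner's random seed in the initial history. Let $F_i$ be the event that $X_i$ is set in at least $k$ seasons, or is set by $\hat a$. At most $LT/k+1$ of these events occur together. Fix $i$ with $P_0(F_i)\le(LT/k+1)/N$.

Let $U_t$ indicate that season $t$ sets $X_i$, and let $\Lambda^{(t)}$ be that season's likelihood ratio. Condition on the earlier seasons and put $u=P_0(U_t=1)$. We have $\mathbb E_0\Lambda^{(t)}=1$, $\Lambda^{(t)}\ge1/2$ and $1-e^{-8\beta^2}\ge4\beta^2$. Hence
$$\mathbb E_0\big[(\Lambda^{(t)})^2e^{-8\beta^2U_t}\big]\le1+\alpha^2+\beta^2u-4\beta^2\cdot\frac u4\le e^{\alpha^2}.$$
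So $\prod_{t'\le t}(\Lambda^{(t')})^2e^{-8\beta^2U_{t'}-\alpha^2}$ is a supermartingale under $P_0$.

Stop when $\sum U_t$ reaches $k$, or at time $T$. The stopped likelihood ratio has second moment at most $e^{T\alpha^2+8k\beta^2}$, and the stopped history determines $F_i$. Cauchy–Schwarz gives $P_i(F_i)\le p$, which proves the bound on $S_T$.

For $R_T$, condition again on the earlier seasons. Since $\mathbb E_0\bar Y_t=1/2$,
$$\mathbb E_i\bar Y_t-\tfrac12=\mathbb E_0\big[(\Lambda^{(t)}-1)\bar Y_t\big]\le\alpha+\beta u\le\alpha+2\beta P_i(U_t=1).$$
Sum over $t$ and use $\mathbb E_i\sum_tU_t\le k+pT$. □

In both constructions below, the reward in $\mathcal E_0$ and $\mathcal E_i$ depends at most on $x_i$. The other probabilities $q_k$ are independent of $(q_i,r)$ and have the same law in both environments. Their contribution to the likelihood ratio cancels, leaving
$$\Lambda_i=\frac{\mathbb E_iG}{\mathbb E_0G},\qquad G=\prod_{s=1}^LG_s.\tag{3}$$
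Here the expectation is over the season's parameters. The factor $G_s$ is the probability of $(x_{s,i},y_s)$ if plot $s$ does not set $X_i$. Otherwise it is the probability of $y_s$ given $x_{s,i}$.

For bits $x,y$ we write $\xi=2x-1$ and $\sigma=2y-1$.

**Lemma 9.** *Let $L\le3$, $K=10^5$ and $0<\Delta\le1/(3K)$. There is a $(\Delta,0,K\Delta)$-family with all probabilities $q_{t,i}$ in $[1/4,3/4]$.*

*Proof.* In $\mathcal E_0$, let the $q_k$ be independent and uniform on $\{3/8,5/8\}$. Independently, let the constant $r$ be uniform on $\{7/16,9/16\}$. The season's law of $(X_i,Y)$ is then uniform over four product laws.

Consider the five laws
$$Q_v(x,y)=\frac14\Big(1+\frac v4\xi-\frac v8\sigma-\frac1{32}\xi\sigma\Big),\qquad v=-2,\dots,2 .$$
All their entries are positive, and $Q_{\pm1}$ are two of the four product laws. Direct calculation gives
$$Q_v(X=1)=\frac12+\frac v8,\qquad Q_v(Y=1)=\frac12-\frac v{16},\qquad Q_v(Y=1\mid X=1)=\frac14+\frac{15}{16(4+v)} .$$

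To form $\mathcal E_i$, add masses $32\Delta\cdot(1,-4,6,-4,1)$ at $Q_{-2},\dots,Q_2$ to the uniform distribution on the four product laws. The result is a probability distribution, because the negative masses fall on $Q_{\pm1}$ and $128\Delta\le1/4$. A law $Q$ drawn from it specifies $q_i=Q(X=1)$ and $r(x)=Q(Y=1\mid X=x_i)$.

The added masses form a fourth difference, which annihilates polynomials in $v$ of degree at most three. So actions that do not set $X_i$ still have mean $1/2$. The fourth difference of $1/(4+v)$ is $1/30$, so
$$\mu(i,1)-\tfrac12=32\Delta\cdot\tfrac{15}{16}\cdot\tfrac1{30}=\Delta .$$

If a record never sets $X_i$, then $G$ evaluated at $Q_v$ is a polynomial in $v$ of degree at most $L\le3$. Thus $\Lambda_i=1$. For any record, $G\in[0,1]$ gives $|\mathbb E_iG-\mathbb E_0G|\le256\Delta$. In $\mathcal E_0$, each $G_s$ is at least $\frac38\cdot\frac7{16}>\frac17$. Hence $|\Lambda_i-1|\le256\cdot343\,\Delta\le K\Delta$. □

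With four plots, the squared effect is visible. We can still hide every term that is linear in the effect. Write
$$P_q(x)=q^x(1-q)^{1-x},\qquad\phi_q(x)=\frac{x-q}{q(1-q)},\qquad\text{so that}\quad P_q(x)\phi_q(x)=\xi .$$

Fix an integer $d\ge1$, a step $h\ge1/(md)$ with $1/m+dh\le1/2$, and $0<\delta\le1/(2m)$. In each season draw independent $J_k\sim\mathrm{Binomial}(d,1/2)$, and define
$$q_k=\frac1m+hJ_k,\qquad r\equiv\frac12\ \text{ in }\mathcal E_0,\qquad r(x)=\frac12+\delta(-1)^{J_i}\phi_{q_i}(x_i)\ \text{ in }\mathcal E_i.\tag{4}$$
These are valid environments, since $|\phi_{q_i}|\le m$. In every season of $\mathcal E_i$, an action that does not set $X_i$ has mean exactly $1/2$.

The expectation $\mathbb E[(-1)^{J_i}f(q_i)]$ is a multiple of a $d$-th finite difference of $f$. Consequently,
$$\mathbb E[(-1)^{J_i}f(q_i)]=0\quad\text{for every polynomial $f$ of degree less than }d.\tag{5}$$
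For $f(q)=1/q$, use the identity $\sum_k(-1)^k\binom dk(x+kh)^{-1}=d!\,h^d/\prod_{k=0}^d(x+kh)$. It gives
$$\mu(i,1)-\frac12=m\delta\,2^{-d}\prod_{k=1}^d\frac k{k+1/(mh)}\ge\frac{m\delta\,2^{-d}}{\binom{2d}d}\ge8^{-d}m\delta.\tag{6}$$

**Lemma 10.** *Let $L\ge4$, $K=2\cdot2048^L$ and $0<\Delta\le1/(3K)$. There is a $(\Delta,K\Delta^2/m^2,K\Delta)$-family.*

*Proof.* Use (4) with $d=L$, $h=1/(4L)$ and $\delta=8^L\Delta/m$. These are admissible because $m\ge4$. By (6), the gap is at least $\Delta$.

For fixed $J_i$, each factor $G_s$ in $\mathcal E_i$ is within a factor $1\pm2m\delta$ of its value in $\mathcal E_0$. Since $2Lm\delta\le1$, every record has $|\Lambda_i-1|\le4Lm\delta\le K\Delta$.

If the record never sets $X_i$, then
$$\mathbb E_iG=\mathbb E\prod_{s=1}^L\Big(\tfrac12P_{q_i}(x_{s,i})+\delta(-1)^{J_i}\xi_s\sigma_s\Big).$$
Expand in powers of $\delta$. The constant term is $\mathbb E_0G$. The linear term vanishes by (5). The other terms total at most $2^L\delta^2$ in absolute value.

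With probability at least $1/2$ we have $q_i\in[1/8,1/2]$, so $\mathbb E_0G\ge\frac12\,16^{-L}$. Therefore $|\Lambda_i-1|\le2\cdot32^L\delta^2=K\Delta^2/m^2$. □

*Proof of Theorem 1(b).* Take $K$ from Lemma 9 or Lemma 10. We choose a large $D$, then a large $N_0$ and a small $c$, all depending only on $L$.

First suppose $\min\{N,T\}\ge N_0$. Apply Lemma 8 with $\Delta=c\rho$ and $k=\lceil D/\rho^2\rceil$. For small $c$,
$$\Delta\le\frac1{3K},\qquad\alpha\le\frac\Delta4,\qquad8k\beta^2\le16DK^2c^2\le\frac12.$$
If $L\le3$, then $\alpha=0$ and $T\rho^2\le N$, so $p^2\le2(L/D+1/N)$.

If $L\ge4$, then $T\alpha^2\le K^2c^4\ell\le\ell/2$. Put $x=N/(m^2\sqrt T)$, so that $e^{\ell/2}=\sqrt{e+x}$ and $T\rho^2/N\le\min\{1,\sqrt\ell/x\}$. Considering $x\le2$ and $x>2$ separately gives $e^{\ell/2}T\rho^2/N\le3$. Also $e^{\ell/2}\le2\sqrt N$. In both cases, then,
$$p^2\le\frac{6L}D+\frac4{\sqrt N}.$$

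Moreover $T\rho^2\ge\sqrt{N_0}$, so $k/T\le2D/\sqrt{N_0}$. Choose $D$ and $N_0$ so that $p$ and $k/T$ are both at most $1/(16K)$. Lemma 8 now gives $S_T\ge\Delta/2$ and $R_T\ge T\Delta/2$.

Now suppose $\min\{N,T\}<N_0$, so that $\rho\le\sqrt{N_0/T}$. Use two stationary environments with $q_i\equiv1/2$ and
$$r_\pm(x)=\tfrac12\pm\delta(2x_1-1),\qquad\delta=\frac1{8\sqrt{LT}}.$$
The relative entropy between the two runs is at most $18LT\delta^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

For every action, its two suboptimality gaps sum to $2\delta$. So any action chosen from the data has expected gaps summing to at least $\delta$. This gives $S_T\ge\delta/2$ in one of the environments and $R_T\ge T\delta/2$ in one of them, which suffices. □

### 2.1 Generalizing to a fixed reward function

The environments above change $r$ as well as $q$. A few extra variables remove the need for this. They encode a label for the season, which the reward function reads. The learner can read it too, but is unlikely to see any label twice.

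**Lemma 11.** *Let $\rho_0\in(0,1]$. Suppose that with $n$ variables, every learner has $S_T\ge\rho_0$ in some i.i.d. environment. There is an absolute constant $C'$ such that, with*
$$N\ge n+C'\log(2nLT/\rho_0)$$
*variables, every learner has $S_T\ge\rho_0/2$ in some i.i.d. environment with a fixed reward function. The same statement holds for $R_T/T$.*

*Proof.* Put $b=N-n$ and $M=\lceil(24nT/\rho_0)^2\rceil$. For large $C'$ we have $M\le e^{b/8}$. A Hamming ball of radius $b/4$ contains at most an $e^{-b/8}$ fraction of $\{0,1\}^b$. Greedy selection therefore gives words $z_1,\dots,z_M$ at pairwise distance at least $b/4$. Let $\mathrm{dec}(x')$ be the index of a word nearest to $x'$.

Flip each bit of $z_k$ independently with probability $1/4$, and then overwrite at most one bit. Confusing $z_k$ with a word at distance $D$ requires at least $D/2-1$ flips among the $D$ positions where they differ. By Hoeffding's inequality and a union bound, decoding fails with probability at most
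$$\zeta=Me^{1-b/32}.$$
For large $C'$, we have $(LT+2)\zeta\le\rho_0/4$.

Given a learner for $N$ variables, build a learner for $n$ variables by simulation. Each season it draws a uniform label $k\in\{1,\dots,M\}$ and simulates the extra variables with probabilities $\frac14+\frac12z_k$. It replaces any action or recommendation $a$ that sets an extra variable by $\emptyset$. Write $a'$ for the resulting action. Let $\mathcal E'$, with means $\mu'$, be an i.i.d. environment in which this learner has regret at least $\rho_0$.

Draw $\omega=((q^k,r^k))_{k\le M}$ i.i.d. from the season law of $\mathcal E'$. Define $\mathcal E_\omega$ as follows. Each season draws a uniform label $k$ and uses the probabilities $(q^k,\frac14+\frac12z_k)$. The reward function is always
$$r(x,x')=r^{\mathrm{dec}(x')}(x).$$

Averaged over $\omega$, a run in $\mathcal E_\omega$ can be coupled with the simulation so that they agree unless a label repeats or decoding fails. This exception has probability at most $T^2/M+LT\zeta$.

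Also, $\mu_\omega(a)$ is within $\zeta$ of an average of $M$ independent $[0,1]$-valued variables with mean $\mu'(a')$. There are $2n+1$ such averages, so
$$\mathbb E_\omega\max_a|\mu_\omega(a)-\mu'(a')|\le\zeta+\frac{2n+1}{2\sqrt M}.$$
The average over $\omega$ of $S_T$, or of $R_T/T$, is therefore at least
$$\rho_0-\frac{T^2}M-(LT+2)\zeta-\frac{2n+1}{\sqrt M}\ge\frac{\rho_0}2 .$$
Some $\omega$ attains this bound. □

*Proof of Theorem 1(c).* Apply part (b) with $n=\lceil N/2\rceil$ variables, which reduces $\rho$ by a factor of at most two. Since $\rho\ge T^{-1/2}$, the condition of Lemma 11 holds when $N\ge C_L\log(2T)$. Decrease $c_L$ by a factor of four. □

## 3 Generalizing to Long Seasons

*Proof of Theorem 2(a).* We follow the explore-exploit approach of [1], but form the estimates within each season.

Observe for $n$ seasons. For action $(i,j)$, record in each season the reward of the first plot with $X_i=j$, or zero if there is none. For $\emptyset$, record the reward of the first plot. The records of each action are i.i.d. and have mean in $[\mu(a)-e^{-L/m},\mu(a)]$.

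Recommend the action with the largest average. The expected maximum deviation of the $2N+1$ averages from their means is at most $\sqrt{\log(4N+2)/(2n)}$. So the expected gap of the recommendation is at most
$$e^{-L/m}+\sqrt{2\log(4N+2)/n}.$$
For simple regret take $n=T$. For cumulative regret take $n=\min\{T,\lceil T^{2/3}\log^{1/3}(4N+2)\rceil\}$, and play the recommendation afterwards. □

For the lower bound, Lemma 10 loses too much when $L$ is large. We instead keep every $q_k$ in $[1/m,2/m]$ and cancel only about $\log T$ moments.

**Lemma 12.** *Use (4) with $h=1/(md)$. Let $\chi^2$ be the chi-squared divergence of $\mathcal E_i$ from $\mathcal E_0$ for the pairs $(X_{s,i},Y_s)_{s\le L}$ of one observed season. If $z=8Lm\delta^2\le1$, then for every $A\ge1$,*
$$\chi^2\le z^2+z\,(2/A)^d\,e^{2AL/m}.$$

*Proof.* Write $q=q_i$ and $g=(-1)^{J_i}$. For $x\in\{0,1\}^L$, let $P_q(x)=\prod_sP_q(x_s)$ and $\bar P(x)=\mathbb EP_q(x)$. The probability of $(x,y)$ is $2^{-L}\bar P(x)$ in $\mathcal E_0$. In $\mathcal E_i$ it is
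$$2^{-L}\sum_{I\subseteq\{1,\dots,L\}}(2\delta)^{|I|}\,\Gamma_I(x)\prod_{s\in I}\sigma_s,\qquad\Gamma_I(x)=\mathbb E\Big[g^{|I|}P_q(x)\prod_{s\in I}\phi_q(x_s)\Big].$$
The products of signs are orthonormal, so
$$\chi^2=\sum_{I\ne\emptyset}(4\delta^2)^{|I|}\sum_x\frac{\Gamma_I(x)^2}{\bar P(x)} .$$

By Cauchy–Schwarz, the inner sum is at most $\mathbb E[(q(1-q))^{-|I|}]\le(2m)^{|I|}$. The sets with $|I|\ge2$ thus contribute at most $\sum_{k\ge2}z^k/k!\le z^2$.

For $I=\{1\}$, put $u=1/m$ and use $P_q(x_s)=P_u(x_s)\big(1+(q-u)\phi_u(x_s)\big)$. This gives
$$\Gamma_{\{1\}}(x)=\xi_1\prod_{s\ge2}P_u(x_s)\sum_{U\subseteq\{2,\dots,L\}}\mathbb E\big[g(q-u)^{|U|}\big]\prod_{s\in U}\phi_u(x_s).$$
Terms with $|U|<d$ vanish by (5). Also $|q-u|\le1/m$, and $\bar P\ge2^{-d}P_u$ because $J_i=0$ with probability $2^{-d}$. The products of the $\phi_u$ are orthogonal under $P_u$, with squared norms at most $(2m)^{|U|}$. Hence
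$$\sum_x\frac{\Gamma_{\{1\}}(x)^2}{\bar P(x)}\le2^d\cdot2m\sum_{k\ge d}\binom{L-1}k\Big(\frac2m\Big)^k\le2^d\cdot2m\cdot A^{-d}e^{2AL/m}.$$
Multiplying by $4\delta^2$ and summing over the $L$ singletons completes the proof. □

*Proof of Theorem 2(b).* Use the construction of Lemma 12 on $n=\lceil N/2\rceil$ variables, with
$$d=\Big\lceil\frac\gamma4\log T\Big\rceil,\qquad m\delta=\frac{T^{-1/4}}{\log T},\qquad A=2e^{8/\gamma},\qquad c_\gamma=\frac1{2A}.$$
For large $T$ we have $z\le T^{-1/2}$, $(2/A)^d\le T^{-2}$ and $e^{2AL/m}\le T$. So $\chi^2\le2/T$.

Let $F_i$ be the event that the learner ever sets $X_i$ or recommends setting it. Some $i$ has $P_0(F_i)\le(LT+1)/n\le4/T$.

Generate in advance the pairs $(X_{t,s,i},Y_{t,s})$ that would occur under observation. Until the learner first sets $X_i$, its run is a function of these pairs and of independent randomness with the same law in $\mathcal E_0$ and $\mathcal E_i$. The event $F_i$ is therefore such a function too. By Cauchy–Schwarz,
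$$P_i(F_i)\le\sqrt{(1+2/T)^T\cdot4/T}\le6/\sqrt T .$$

By (6), the gap is at least $\Delta=8^{-d}m\delta$, and $8^d\le8T^{0.52\gamma}$. A plot that does not set $X_i$ has conditional mean reward $1/2$. Any other plot has conditional mean reward at most $1/2+m\delta$. So both $S_T$ and $R_T/T$ are at least
$$\Delta-\frac{6m\delta}{\sqrt T}\ge\frac\Delta2\ge2T^{-1/4-\gamma}$$
once $T\ge T_\gamma$. Since $N\ge LT^2$, Lemma 11 applies for large $T$. It makes the reward function fixed at the cost of a factor of two. □
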